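# Diffusion-Scale Optimality Uniformly in the Size of a Revenue Management Network

Claude

*Autonomous unpublished manuscript*

We study quantity-based network revenue management when the network may be arbitrarily large compared with the demand of a customer class. Arrivals are independent Poisson processes, prices are at most one, and each customer uses integer amounts of resources totaling at most $\ell$. Every class has mean demand at least $k\ge16$ and the total mean demand is $nk$. We give a policy whose expected revenue is within $O(n\sqrt{k\log\log k/\log k})$ of the hindsight optimum, with a constant that depends only on $\ell$. Optimality on the diffusion scale therefore holds uniformly over all such networks, prices, and capacities. The same policy loses $O(\alpha n\log^{5/2}(2+\min\{k,\alpha n\}))$, where $\alpha$ bounds the entries of the inverses of submatrices of the consumption matrix. For two-leg airline networks and for hotels with bounded lengths of stay, $\alpha=1$, so the loss is bounded in $k$ and nearly linear in $n$. Examples with three-leg itineraries show that the first bound is sharp up to a factor $\sqrt{\log\log k}$ and the second up to its logarithmic factor. Policies that follow the fluid linear program, including several with bounded loss on every fixed network, lose order $n\sqrt k$ on a large single-hub network.

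*Key words:* revenue management; admission control; diffusion scale; large networks; regret; Poincaré inequality

## 1. Introduction.

A seller holds fixed stocks of several resources and receives requests over a finite period. Each request belongs to a class, which determines its price and the resources it needs, and must be accepted or refused on arrival. In an airline, the resources are flight legs and the classes are itinerary and fare combinations. In a hotel, the resources are nights. A policy is judged by its *optimality gap*, or regret: its expected shortfall from the revenue of a seller who knows all requests in advance.

When demands and capacities are multiplied by $k$, static controls have a gap of order $\sqrt k$. Reiman and Wang [13] reduced this to $o(\sqrt k)$, which they called optimality on the diffusion scale. Their idea was to offset past fluctuations by adjusting future admissions. Later work made the gap bounded in $k$ (Jasin and Kumar [8], Bumpensanti and Wang [5], Vera and Banerjee [18]).

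These theorems hold the network fixed. Yet approximate policies are needed because networks are large, and an airline has far more classes than customers per class. The difficulty is visible in the trigger function of [13]. It adds the absolute demand fluctuations of all fully accepted classes, multiplies the sum by a matrix constant $\alpha$, and compares the result with the room for adjustment in a single class. The comparison is useful only when $k$ is large relative to both $\alpha$ and the number of classes. We ask whether the gain from adjusting admissions survives without this restriction, and how large it is.

We assume Poisson arrivals, prices in $[0,1]$, and integer resource requirements totaling at most $\ell$ per customer. Every class has mean demand at least $k\ge16$, and $nk$ is the total mean demand. Thus $n$ is the number of classes when each has mean demand $k$. Our results are as follows.

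(i) One policy has gap $O(n\sqrt{k\log\log k/\log k})$ on every instance. It also has gap $O(\alpha n\log^{5/2}(2+\min\{k,\alpha n\}))$. The constants depend only on $\ell$, and no nondegeneracy condition is needed (Theorem 4.2).

(ii) For large $k$, $n\ge3\log k$, and $a\ge16$, there are networks with $\ell=3$ and $\alpha\le a$ on which every policy has gap at least of order $n\min\{a,\sqrt{k/\log k}\}$ (Theorem 5.1). For large $n$ and $k$, there are networks with $\ell=2$ on which every policy has gap at least of order $n\sqrt{\log\min\{n,k\}}$ (Theorem 5.2).

(iii) For large $k$ and $n\ge20\sqrt k$, there is a single-hub network with $\ell=2$ on which policies that follow the fluid linear program (LP) have gap at least of order $n\sqrt k$, however often they re-solve (Theorem 3.1).

Since $\alpha=1$ whenever $\ell\le2$, itinerary length separates two regimes. With equal demands and at most two legs, the worst-case optimal gap per class lies between two powers of $\log k$. With three legs it is $\sqrt{k/\log k}$, up to a factor $\sqrt{\log\log k}$.

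The usual route to a small gap is to show that the hindsight solution is close to the fluid solution. In a large network this can be false. We show instead that some *nearly* optimal hindsight solution is close to a deterministic vector, which need not be the fluid solution. After regularizing the LP, we use the Poincaré inequality to bound the cost of this concentration by a count of the small nonzero singular values of submatrices of the consumption matrix. Integrality forces that count to be small.

Section 2 gives the model and reviews related work. Section 3 defines uniform optimality and proves (iii). Section 4 describes and analyzes the policy, and §5 gives the lower bounds.

## 2. Model formulation and previous work.

### 2.1. Notation, model, and the hindsight optimum.

There are $J$ classes and $L$ resources. Sales take place during $[0,k]$, where $k$ is a positive integer. The arrival processes $\Lambda_j(\cdot)$ are independent Poisson processes with known rates $\lambda_j\ge1$. We write
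$$n=\sum_j\lambda_j .$$
A class $j$ customer pays $r_j\in[0,1]$ and uses $a_{lj}$ units of resource $l$. The matrix $A=(a_{lj})$ has nonnegative integer entries, no zero row, and column sums at most $\ell$. Its row sums $d_l$ therefore satisfy $\sum_ld_l\le\ell J$. The capacity vector $C$ is any nonnegative integer vector.

For capacities $c$ and demands $g$, let
$$V(c,g)=\max\{r\cdot x: Ax\le c,\ 0\le x\le g\}.$$
The hindsight revenue is $\bar R=V(C,\Lambda(k))$. A policy is nonanticipating, may randomize, and must respect the capacities. If it earns $R$, its gap is $E[\bar R]-E[R]$.

As in [13], let $\alpha$ be the larger of $1$ and the greatest absolute value of an entry in the inverse of a nonsingular square submatrix of $A$.

**Lemma 2.1.** *If $\ell\le2$, or if $A$ is totally unimodular, then $\alpha=1$.*

The proof is in the appendix. The second case includes hotels, where each customer uses one unit on each of several consecutive nights.

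Logarithms are natural. The letter $K$ denotes finite constants that depend only on $\ell$, and $\gamma$ denotes positive absolute constants. Both may change from line to line. We use two elementary facts.

**(F1)** If $x\ge0$ and $c\ge0$, there is $\tilde x$ with $0\le\tilde x\le x$, $A\tilde x\le c$, and $\|x-\tilde x\|_1\le\sum_l(Ax-c)_l^+$. To find it, treat the overloaded resources in turn. Removing one unit of a class that uses a resource lowers its load by at least one.

**(F2)** For $b>0$, we have $E(|Y|-b)^+\le E[Y^4]/b^3$. A Poisson variable with mean $v$ has fourth central moment $3v^2+v$.

### 2.2. Previous work.

**2.2.1. Policies based on the fluid LP.** Bid prices (Talluri and van Ryzin [16]) and booking limits (Cooper [7]) are the classical static controls. Reiman and Wang [13] obtain a gap of $o(\sqrt k)$ with one re-solve, for arrival processes more general than ours. Jasin and Kumar [8] obtain a bounded gap under nondegeneracy. That condition is removed by Arlotto and Gurvich [2] for one resource, and by Bumpensanti and Wang [5] and Vera and Banerjee [18] for networks. Li, Wang, and Zhang [9] and Li and Zhang [10] retain a bounded gap with unknown arrival probabilities and little computation. The constants in these results depend on the network. We know of no earlier bound for general networks that is $o(n\sqrt k)$ uniformly, or that is both independent of $k$ and nearly linear in $\alpha n$.

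Our rule of opening a class when at least half of its demand is planned for acceptance comes from [2, 18]. We also use the accounting of [5, 18], which charges decisions for the decrease they cause in the hindsight value.

**2.2.2. Policies based on sampled demand.** Talluri and van Ryzin [17] average LP dual prices over simulated demands. Besbes, Kanoria, and Kumar [3] analyze a general simulation-based policy. Our policy also uses the distribution of the hindsight LP. Penalizing the distance between scenario solutions and a common vector is familiar from progressive hedging (Rockafellar and Wets [14]).

**2.2.3. Dependence on the network.** Arlotto and Gurvich [2] show that the gap can be as large as the reciprocal of the smallest arrival probability, which is $n$ when $\min_j\lambda_j=1$. Zhang [19] constructs instances whose gap is exponential in the number of resources at a suitable horizon. Theorem 5.1 quantifies that phenomenon in terms of $n$, $k$, and $\alpha$. Zero-one matrices with very large inverses are classical; see Alon and Vu [1]. The idea of counting small singular values of an integer matrix through a determinant is taken from Lück [11]. Lemma 4.4 is a weighted form of it.

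## 3. The asymptotic framework.

Fix $\ell$. We call a policy *uniformly optimal on the diffusion scale* if
$$\lim_{k\to\infty}\ \sup\ \frac{E[\bar R]-E[R]}{n\sqrt k}=0,\tag{1}$$
where the supremum is over all $J$, $L$, $A$, $r$, $\lambda$, and $C$ allowed in §2.1.

### 3.1. A uniform bound for booking limits.

The denominator in (1) is what a static policy guarantees. Let $X$ solve the fluid LP $V(C,k\lambda)$. Concavity gives $E[\bar R]\le r\cdot X$. With booking limit $\lfloor X_j\rfloor$, expected class $j$ sales are at least $X_j-1-\sqrt{k\lambda_j}$. The gap is therefore at most $2n\sqrt k$.

### 3.2. Diffusion scale analysis of fluid-based policies.

Call a policy *fluid-based* if it has the following form. At time zero, and at any later times $t$ that it chooses, it solves $V(c(t),(k-t)\lambda)$, where $c(t)$ is the remaining capacity. It never accepts a class to which the latest solution assigns zero. This covers the policies of [5, 8, 13] in our model, and the fluid threshold rule of [18] run in continuous time.

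In our examples, we may increase $J$ by adding classes with price zero, each using one unit of its own resource. This changes neither the gap nor $\alpha$.

**Theorem 3.1.** *For all sufficiently large $k$ and all $J\ge20\sqrt k$, there is an instance with $J$ classes, unit rates, and $\ell=2$ on which every fluid-based policy has gap at least $\gamma J\sqrt k$.*

**Proof.** Let $p=\lceil J/2\rceil$ and $m=\lfloor p/(10\sqrt k)\rfloor\ge1$, so that
$$p\sqrt k/20\le mk\le p\sqrt k/10 .$$
Resource $0$ has capacity $(p-m)k$, and resources $1,\dots,p$ have capacity $k$. Through class $i\le p$ uses resources $0$ and $i$ and pays $1$. There are also $m$ local classes that use only resource $0$ and pay $1/2$. Let $z_i(t)$ be the sales of class $i$ by time $t$, and set
$$Y=\sum_{i\le p}\big[\Lambda_i(k)\wedge k-z_i(k)\big]+\tfrac12\,(\text{number of local customers refused}).$$
Every term is nonnegative.

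Consider accepting $\Lambda_i(k)\wedge k$ customers of each through class and all local customers. Since $E(k-\Lambda_i(k))^+=k^{k+1}e^{-k}/k!\ge\sqrt k/e$, the load on resource $0$ has mean below its capacity. The variance of the load is at most $Jk$. By (F1),
$$E[\bar R]-E[R]\ge E[Y]-\sqrt{Jk}.\tag{2}$$

Let $\delta=640^{-2}$ and $t_0=\delta k$. Define
$$D_i=\sup_{t\le t_0}|\Lambda_i(t)-t|,\qquad \rho_i=\Lambda_i(t_0)-z_i(t_0),$$
and let $D$ and $\rho$ be their sums over $i\le p$. Doob's inequality gives $E[D]\le2p\sqrt{t_0}$. Hence, for large $k$, the following event has probability at least $1/2$: $D\le mk/4$, and at least $\delta mk/2$ local customers arrive by $t_0$. We distinguish two cases on this event.

Suppose $\rho\le3mk/4$. For every $t\le t_0$ we have $\sum_i(t-z_i(t))^+\le D+\rho\le mk$, and so
$$\sum_{i\le p}\min\{k-z_i(t),\,k-t\}\ge(p-m)k-\sum_{i\le p}z_i(t)\ge c_0(t).$$
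The fluid LP can then fill resource $0$ with through customers, so it assigns zero to every local class. All local customers are refused until $t_0$, and $Y\ge\delta mk/4$.

Suppose instead that $\rho>3mk/4$. For large $k$, with conditional probability at least $1/3$, class $i$ has at most $k-t_0$ further arrivals. In that case its term in $Y$ is at least $\Lambda_i(t_0)\wedge t_0-z_i(t_0)\ge\rho_i-D_i$. The conditional mean of $Y$ is therefore at least $(\rho-D)/3\ge mk/6$.

Thus $E[Y]\ge\gamma J\sqrt k$, and (2) proves the theorem. □

Taking $J$ of order $\sqrt k$ shows that a bound independent of $k$ for a fluid-based policy must be at least of order $J^2$, even when $\alpha=1$.

## 4. A uniformly optimal policy.

### 4.1. Policy description.

We first split each class $j$ into $\lfloor\lambda_j\rfloor$ classes by giving its customers independent uniform labels. This leaves $\bar R$, $n$, $\ell$, and $\alpha$ unchanged. Throughout §4 we may therefore assume
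$$1\le\lambda_j\le2,\qquad J\le n .$$
The *Center and Threshold* (CT) policy has three elements.

(i) **Epochs.** An epoch that begins with time $s$ remaining lasts $s/8$. The successive values of $s$ are $k(7/8)^i$, $i\ge0$. At the first such value below $1$, sales stop.

(ii) **Center.** Let $c$ be the capacity at the start of the epoch. Let $N$ have independent Poisson coordinates with means $\lambda_js$. Choose $\bar x\in[0,4s]^J$ to maximize
$$U_s(c,\bar x)=E\max_{Ax\le c,\ 0\le x\le N}\Big\{r\cdot x-2\ell\sum_j\big(|x_j-\bar x_j|-s/4\big)^+\Big\}.\tag{3}$$

(iii) **Threshold.** Class $j$ is open during the epoch if $\bar x_j\ge\lambda_js/2$. A customer is accepted if the class is open and the required resources are available.

The policy does not need the value of $\alpha$. We discuss its computation after Theorem 4.2.

### 4.2. Asymptotic properties of the CT policy.

The analysis concerns the quantity
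$$\Delta_s(c)=E[V(c,N)]-\max_{\bar x}U_s(c,\bar x).$$
It measures the cost of keeping the hindsight solution within $s/4$ of a vector chosen before demand is known. Taking $x=\bar x=0$ shows that $\Delta_s(c)\le2Js$.

#### 4.2.1. The loss in one epoch.

Let $N'$ be the demand during the epoch and $N''$ the demand after it, so that $N=N'+N''$. Let $z$ be the sales during the epoch.

**Lemma 4.1.** *For $s\ge1$ and every nonnegative integer vector $c$,*
$$E\big[V(c,N)-r\cdot z-V(c-Az,N'')\big]\le\Delta_s(c)+KJ/s .$$

**Proof.** Let $x$ attain the inner maximum in (3). Put $q_j=N_j'$ for open classes and $q_j=0$ otherwise, and let $\delta=(q-x)^+$. Then $Aq\le c+A\delta$.

Charge each refused request of an open class to a resource that it lacked. If $b\ge1$ requests are charged to resource $l$, integrality gives $(Aq)_l\ge c_l+b$. Hence $r\cdot z\ge r\cdot q-\ell\|\delta\|_1$.

Next let $x''=(x-q)^+\wedge N''$. We have $Ax''\le A(x-q+\delta)\le c-Az+A\delta$, so (F1) gives
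$$V(c-Az,N'')\ge r\cdot x''-\ell\|\delta\|_1 .$$
Since $q+x''\ge x-(x-q-N'')^+$, it follows that
$$r\cdot z+V(c-Az,N'')\ge r\cdot x-2\ell\|\delta\|_1-\|(x-q-N'')^+\|_1 .\tag{4}$$

For an open class, $(x_j-q_j-N_j'')^+=0$ and
$$\delta_j\le(|x_j-\bar x_j|-s/4)^++(N_j'-\lambda_js/4)^+.$$
For a closed class, $\delta_j=0$ and
$$(x_j-N''_j)^+\le(|x_j-\bar x_j|-s/4)^++(3\lambda_js/4-N_j'')^+.$$
The means of $N_j'$ and $N_j''$ are $\lambda_js/8$ and $7\lambda_js/8$. By (F2), the last term in each display has mean at most $K/s$. Thus the right side of (4) has mean at least $U_s(c,\bar x)-KJ/s$. □

#### 4.2.2. A regularized hindsight problem.

The objects introduced here are used only in the analysis. Fix $c$ and $s\ge16$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^J$, and let $G_j$ be the point of $[1,4s]$ nearest to $\lambda_js+\sqrt{\lambda_js}\,\xi_j$. We can couple $N$ with $\xi$ so that
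$$E\|N-G\|_1\le KJ.\tag{5}$$
Indeed, consider a sum of independent centered variables with total variance $v$. Its $L^1$-Wasserstein distance from the centered normal law of variance $v$ is at most an absolute constant times the sum of the third absolute moments, divided by $v$ (Chen, Goldstein, and Shao [6]). Dividing a Poisson variable into many independent pieces bounds this distance by an absolute constant. By (F2), truncation to $[1,4s]$ adds at most $K$ per coordinate.

For parameters $\tau,w>0$, define
$$e_l(x)=(Ax-c)_l^+,\qquad P(x)=\sum_l\frac{e_l(x)^2}{2\tau d_l},\qquad\psi(y)=\cosh(y/w)-1 .$$
For $\theta\ge0$, let
$$W(\theta)=\max_{b\in[0,4s]^J}E\max_{0\le x\le G}\Big\{r\cdot x-P(x)-\theta\sum_j\psi(x_j-b_j)\Big\}.\tag{6}$$
For each $\theta>0$, fix an optimal $b$. Let $X=X(\xi)$ be the unique inner maximizer, and put
$$Y_j=X_j-b_j,\qquad S(\theta)=\theta\sum_jE[\psi(Y_j)].$$
The function $W$ is a supremum of affine functions with uniformly bounded slopes, and $-S(\theta)/\theta$ is a subgradient at $\theta$. Therefore
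$$W(0)-W(\theta)=\int_0^\theta\frac{S(u)}u\,du,\qquad S(u)\le uJ\cosh(4s/w).\tag{7}$$

**Lemma 4.2.** *For every $\theta>0$ and every $\bar x\in[0,4s]^J$,*
$$\Delta_s(c)\le\int_0^\theta\frac{S(u)}u\,du+K(1+\tau)J+2\ell\sum_jE\big(|X_j-\bar x_j|-s/4\big)^+.$$

**Proof.** Apply (F1) to $X\wedge N$. This gives a vector that is feasible in (3) and is within $\|N-G\|_1+\sum_le_l(X)$ of $X$ in the $1$-norm. The objective in (3) is $3\ell$-Lipschitz in that norm. Moreover,
$$3\ell e_l\le\frac{e_l^2}{2\tau d_l}+\frac92\ell^2\tau d_l .$$
Using (5), we obtain
$$U_s(c,\bar x)\ge E[r\cdot X-P(X)]-K(1+\tau)J-2\ell\sum_jE(|X_j-\bar x_j|-s/4)^+.$$
The first term on the right is at least $W(\theta)$. Also,
$$E[V(c,N)]\le E[V(c,G)]+KJ\le W(0)+KJ .$$
Now apply (7). □

#### 4.2.3. Fluctuations of the regularized solution.

We use two standard Gaussian inequalities (Boucheron, Lugosi, and Massart [4, Chapters 3 and 5]). If $f$ is Lipschitz, then
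$$\operatorname{Var}f(\xi)\le E|\nabla f(\xi)|^2 .\tag{8}$$
If, in addition, $|\nabla f|^2\le v$ almost everywhere, then
$$\Pr\{|f(\xi)-Ef(\xi)|>t\}\le2e^{-t^2/(2v)}.\tag{9}$$

For each $\xi$, define
$$h_j=\theta\psi''(Y_j)=\frac{\theta\cosh(Y_j/w)}{w^2},\qquad h=\sum_jh_j .$$
Let $F=\{j:0<X_j<G_j\}$ and $T=\{l:e_l(X)>0\}$. Consider the matrix
$$B=\big(a_{lj}/\sqrt{d_lh_j}\big)_{l\in T,\,j\in F}.$$
If $\sigma_1,\dots,\sigma_\rho$ are its *nonzero* singular values, set
$$\nu=\sum_{i=1}^\rho\frac{\tau}{\sigma_i^2+\tau}.$$
This is a smoothed count of the nonzero singular values below $\sqrt\tau$.

**Lemma 4.3.** *The map $X$ is Lipschitz, and*
$$|\nabla X_j|^2\le\max\Big\{2s,\ \frac{\ell sw^2}{2\tau\theta}\Big\}\quad\text{almost everywhere}.\tag{10}$$
*Furthermore,*
$$S(\theta)\le2s\,E[h]+\frac{2\ell s}{\tau}E[\nu].\tag{11}$$

**Proof.** Substitute $x_j=G_jv_j$ in (6). The feasible set becomes $[0,1]^J$. Since $1\le G_j\le4s$, the objective is uniformly strongly concave in $v$, and its gradient in $v$ is Lipschitz in $G$. Adding the first-order optimality inequalities for two values of $G$ shows that the maximizer is Lipschitz in $G$. Hence $X$ is Lipschitz in $\xi$.

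A Lipschitz function has zero gradient almost everywhere on its zero set. Thus, almost everywhere:

- $\nabla X_j=0$ when $X_j=0$;
- $\nabla X_j=\nabla G_j$ for $j\in Q:=\{j:X_j=G_j\}$;
- $e_l(X)$ has zero gradient for $l\notin T$.

On the open set where $j\in F$, we have
$$r_j-\sum_l\frac{a_{lj}e_l(X)}{\tau d_l}-\theta\psi'(Y_j)=0 .$$
Let $\hat A=(a_{lj}/\sqrt{d_l})_{l\in T,\,j\le J}$ and $H=\operatorname{diag}(h_j:j\in F)$, and write $D$ for the Jacobian in $\xi$. Differentiation gives
$$(\hat A_F^{\top}\hat A_F+\tau H)\,DX_F=-\hat A_F^{\top}\hat A_Q\,DG_Q .$$
Since $B=\hat A_FH^{-1/2}$, this is equivalent to
$$H^{1/2}DX_F=-(B^{\top}B+\tau I)^{-1}B^{\top}\hat A_Q\,DG_Q .\tag{12}$$

The inequality $(\sum_ja_{lj}v_j)^2\le d_l\sum_ja_{lj}v_j^2$ shows that $\hat A$ has operator norm at most $\sqrt\ell$. The operator norm of $DG$ is at most $\sqrt{2s}$. The nonzero singular values of $(B^{\top}B+\tau I)^{-1}B^{\top}$ are $\sigma_i/(\sigma_i^2+\tau)$. Each is at most $1/(2\sqrt\tau)$, and their squares sum to at most $\nu/\tau$.

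Taking operator norms in (12), and using $h_j\ge\theta/w^2$, proves (10). Taking Frobenius norms and adding the coordinates outside $F$ gives
$$\sum_jh_j|\nabla X_j|^2\le2sh+2\ell s\nu/\tau .\tag{13}$$

It remains to bound $S(\theta)$ by the mean of the left side. With $X$ held fixed, $b_j$ minimizes $E[\psi(X_j-\cdot)]$ on $[0,4s]$. It also minimizes it on $\mathbb R$, because $X_j\in[0,4s]$. Hence $E[\sinh(Y_j/w)]=0$. With $Z=e^{Y_j/(2w)}$, this says
$$E[Z^2]=E[Z^{-2}]=M,\qquad\text{where }M=E[\cosh(Y_j/w)].$$
Let $v=\max\{\operatorname{Var}Z,\operatorname{Var}Z^{-1}\}$. Then
$$M-v\le E[Z]\,E[Z^{-1}]=1-\operatorname{Cov}(Z,Z^{-1})\le1+v .$$
Applying (8) to $Z$ and $Z^{-1}$, we find
$$E[\psi(Y_j)]=M-1\le2v\le2E\Big[\frac{Z^2+Z^{-2}}{4w^2}|\nabla X_j|^2\Big]=\frac1\theta E\big[h_j|\nabla X_j|^2\big].$$
Sum over $j$ and use (13). □

#### 4.2.4. Counting small singular values.

The sets $F$ and $T$ are random and may take exponentially many values. The next lemma holds for all of them.

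**Lemma 4.4.** *For every $\xi$ and every $t>0$,*
$$\nu\le\frac{2J\log\ell+2\sqrt{t\tau h\ell J}}{\log(1+t)}.\tag{14}$$
*In addition,*
$$\nu\le3\alpha\sqrt{\tau h\ell J}.\tag{15}$$

**Proof.** We may assume $\rho\ge1$. Concavity of the logarithm gives $\log(1+tv)\ge\frac v{1+v}\log(1+t)$ for $v\ge0$. Therefore
$$\nu\log(1+t)\le\log\prod_{i=1}^\rho(1+t\tau/\sigma_i^2).\tag{16}$$

Choose a nonsingular $\rho\times\rho$ submatrix $B_0$ of $B$, and let $A_0$ be the corresponding submatrix of $A$. Deleting rows and columns cannot increase the $i$th largest singular value. So the product in (16) is at most $\det(I+t\tau B_0^{-1}B_0^{-\top})$. By the Cauchy–Binet formula, this determinant equals
$$\sum_{m=0}^\rho(t\tau)^m\sum_{|I|=|I'|=m}\Big(\prod_{j\in I}h_j\Big)\Big(\prod_{l\in I'}d_l\Big)\det\big(A_0^{-1}[I,I']\big)^2 .$$
Let $M_m$ be the largest absolute value of a minor of order $m$ of $A_0^{-1}$, with $M_0=1$. The last expression is at most
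$$\sum_{m=0}^\rho M_m^2\,\frac{(t\tau h\ell J)^m}{(m!)^2}.\tag{17}$$

By Jacobi's identity, a minor of order $m$ of $A_0^{-1}$ equals $\pm\det A'/\det A_0$, where $A'$ is obtained from $A_0$ by deleting $m$ rows and $m$ columns. This yields two bounds on $M_m$.

First, $|\det A_0|\ge1$ by integrality, and $|\det A'|\le\ell^J$ by Hadamard's inequality. Thus $M_m\le\ell^J$.

Second, $M_m\le\alpha^m$. We prove this by induction on $m$, simultaneously for all nonsingular square submatrices $A_0$ of $A$. A nonzero minor of $A_0^{-1}$ contains a nonzero entry. Deleting the corresponding row and column of $A_0$ leaves a nonsingular matrix $A_1$ with $|\det A_1|\le\alpha|\det A_0|$. The matrix $A'$ is obtained from $A_1$ by deleting $m-1$ rows and columns, so $|\det A'|\le\alpha^{m-1}|\det A_1|$.

Finally, $\sum_mx^m/(m!)^2\le e^{2\sqrt x}$. Inserting the first bound in (17) gives (14). Inserting the second, with $t=1$, gives (15). □

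#### 4.2.5. The optimality gap.

**Theorem 4.1.** *For every $c\ge0$ and $s\ge16$,*

(a) $\Delta_s(c)\le KJ\sqrt{s\log\log s/\log s}$;

(b) $\Delta_s(c)\le K\alpha J(\log s)^{3/2}$;

(c) $\Delta_s(c)\le K(\alpha J)^6/s$.

**Proof.** Since $\Delta_s(c)\le2Js$, we may assume that $s$ exceeds any given constant depending on $\ell$. Write $\omega=\log s$.

(a) Choose
$$w=s,\qquad\tau=\sqrt{\frac{s\log\omega}{\omega}},\qquad\theta=\frac{16\ell s\omega}\tau,\qquad u_0=\frac s{\tau\omega}.$$
Consider (6) with any penalty weight $u\in(0,\theta]$. Since $|Y_j|\le4s$, we have $h\le KJu/s^2$, and hence $\tau h\le KJ\omega/s$. Taking $t=s/\omega$ in (14) gives $\nu\le KJ/\omega$. By (11),
$$S(u)\le KJ(\omega/\tau+u_0)\le KJu_0 .$$
By (7), we also have $S(u)\le KJu$. Since $\theta/u_0=16\ell\omega^2$,
$$\int_0^\theta\frac{S(u)}u\,du\le KJu_0\big(1+\log(\theta/u_0)\big)\le KJu_0\log\omega=KJ\tau .$$

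At weight $\theta$, (10) gives $|\nabla X_j|^2\le s^2/(32\omega)$ for large $s$. Take $\bar x=E[X]$. By (9),
$$E(|X_j-\bar x_j|-s/4)^+\le4s\cdot2e^{-\omega}=8 .$$
Lemma 4.2 now gives $\Delta_s(c)\le KJ\tau$.

(b) Choose
$$w=\frac s{4\omega},\qquad\tau=\alpha\omega^{3/2},\qquad\theta=\frac{576\,\ell^3\alpha^2\omega^2}{\tau}.$$
For a weight $u\in(0,\theta]$, let
$$\Sigma=S(u)+uJ=u\sum_jE[\cosh(Y_j/w)]=w^2E[h].$$
For large $s$, we have $2s/w^2\le1/4$. By (11), (15), and Jensen's inequality,
$$\Sigma\le uJ+\frac\Sigma4+\frac{6\ell s\alpha}{\tau w}\sqrt{\tau\ell J\Sigma}
=uJ+\frac\Sigma4+\sqrt{\theta J\Sigma}\le2\theta J+\frac\Sigma2 .$$
Thus $\Sigma\le4\theta J$. Together with (7), this gives $S(u)\le J\min\{4\theta,ue^{16\omega}\}$. Splitting the integral at $\theta e^{-16\omega}$, we obtain
$$\int_0^\theta\frac{S(u)}u\,du\le(1+64\omega)\theta J\le K\alpha J\omega^{3/2}.$$

At weight $\theta$, the bound on $\Sigma$ says that $\sum_jE[\cosh(Y_j/w)]\le4J$. For every $y$,
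$$(|y|-s/4)^+\le we^{|y|/w-\omega}\le\cosh(y/w).$$
Lemma 4.2 with $\bar x=b$ proves (b).

(c) Here we use LP sensitivity, as in [13]. Theorem 10.5 of Schrijver [15] concerns an LP with $J$ variables in which the inverses of nonsingular square submatrices of the constraint matrix have entries at most $\beta$ in absolute value. It states that if the right-hand side changes by at most $\epsilon$ in each coordinate, and both optima are finite, then each optimal solution is within $J\beta\epsilon$ of a new optimal solution in the maximum norm.

Our constraint matrix consists of $A$, $I$, and $-I$. Up to permutations and signs, its nonsingular square submatrices have the form $\left(\begin{smallmatrix}A_0&A_1\\0&I\end{smallmatrix}\right)$, so we may take $\beta=\ell\alpha$. Let $\bar x$ solve $V(c,s\lambda)$. Some optimal solution of $V(c,N)$ is within $J\ell\alpha\|N-s\lambda\|_\infty$ of $\bar x$. Using it in (3) and applying (F2) gives
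$$\Delta_s(c)\le2\ell J\sum_iE\big(J\ell\alpha|N_i-\lambda_is|-s/4\big)^+\le K\alpha^4J^6/s.\qquad\square$$

We can now state the main result.

**Theorem 4.2.** *There is a constant $K$, depending only on $\ell$, such that on every instance of §2.1 with $k\ge16$ the CT policy satisfies*
$$E[\bar R]-E[R]\le Kn\,\min\left\{\sqrt{\frac{k\log\log k}{\log k}},\ \ \alpha\log^{5/2}\big(2+\min\{k,\alpha n\}\big)\right\}.$$
*In particular, the policy is uniformly optimal on the diffusion scale.*

**Proof.** Future arrivals are independent of the past. We may therefore apply Lemma 4.1 conditionally at the start of each epoch, and the left sides telescope.

The hindsight value that remains when sales stop has mean at most $2J$. The terms $KJ/s$ sum to at most $KJ$, as do the terms $\Delta_s$ with $s<16$. Hence
$$E[\bar R]-E[R]\le KJ+\sum_{s\ge16}\sup_c\Delta_s(c),$$
where $s$ ranges over the values $k(7/8)^i$.

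Summing Theorem 4.1(a), separately over $s\ge\sqrt k$ and $s<\sqrt k$, gives the first bound. For the second, part (c) shows that the epochs with $s>(\alpha J)^6$ contribute at most $K$. There are at most $K\log(2+\min\{k,\alpha J\})$ other epochs. By part (b), each contributes at most $K\alpha J\log^{3/2}(2+\min\{k,\alpha J\})$. Finally, $J\le n$. □

Exact maximization in (3) is unnecessary, since an expected error of $\epsilon$ adds only $\epsilon$ to the bound in Lemma 4.1. For each $N$, the inner value in (3) is concave in $\bar x$, and one LP supplies a supergradient with coordinates at most $2\ell$ in absolute value. Projected stochastic gradient ascent with averaging has expected error $O(\ell sJ/\sqrt M)$ after $M$ steps (Nemirovski et al. [12]). Thus $\lceil s^4\rceil$ sampled LPs per epoch preserve Theorem 4.2. This number does not depend on the size of the network.

## 5. Limits on the performance of all policies.

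Both examples in this section have unit rates and two kinds of classes. A *standard* class pays $1/3$ for each unit of resource it uses. A *premium* class uses one unit of one resource and pays $2/3$. Let $\bar k=\lfloor k/2\rfloor$. Capacities are exactly sufficient for $\bar k$ customers of every standard class and $k$ customers of every premium class.

Define the *waste* of an allocation as the number of unsold units plus the number of premium customers not served. Every feasible allocation, fractional or not, earns
$$\tfrac13\big(\text{total capacity}+\text{premium arrivals}-\text{waste}\big).\tag{18}$$
We will take disjoint copies of a network. This does not change $\alpha$. Lower bounds on the gap add over the copies, because arrivals in other copies serve only as independent randomization.

### 5.1. Networks with three-leg itineraries.

**Theorem 5.1.** *Let $k\ge2^{18}$, $J\ge3\log k$, and $a\ge16$. There is an instance with $J$ classes, unit rates, a zero-one matrix $A$, $\ell=3$, and $\alpha\le a$ on which every policy has gap at least*
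$$\gamma J\min\{a,\sqrt{k/\log k}\}.$$

**Proof.** Let $m$ be the largest integer with $2^m\le a$ and $256\,m4^m\le k$. Then $m\ge4$, $4m+1\le J$, and $2^m\ge\gamma\min\{a,\sqrt{k/\log k}\}$.

*The network.* The resources are $o_0,\dots,o_m$, together with $u_i$ and $u_i'$ for $0\le i<m$. For each $i<m$ there are three standard classes, which use
$$P_i=\{o_i,u_i,u_i'\},\qquad Q_i=\{u_i,o_{i+1}\},\qquad Q_i'=\{u_i',o_{i+1}\}.$$
One more standard class, $P_m$, uses only $o_m$. There are $m$ premium classes on $o_0$. This makes $4m+1$ classes.

For $i<m$, write the column of $P_i$ as the sum of the columns for $\{o_i,u_i\}$ and $\{u_i'\}$. Every minor of $A$ is then a sum of at most $2^m$ minors of matrices whose columns are unit vectors or edges of a bipartite graph. Such matrices are totally unimodular. By Cramer's rule, $\alpha\le2^m\le a$.

*The hindsight solution.* Let $\zeta$ be total premium demand minus $mk$. Serve all premium customers, $\bar k-2^i\zeta$ customers of $P_i$, and $\bar k+2^i\zeta$ customers of each of $Q_i$ and $Q_i'$. This fills every resource exactly. It is feasible if $2^m|\zeta|\le k/4$ and every standard class has at least $3k/4$ arrivals. By Chebyshev's inequality, the hindsight waste is zero with probability at least
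$$1-\frac{16m4^m}{k}-\frac{16(3m+1)}{k}\ge\frac78 .$$

*An arbitrary policy.* Give resource $o_i$ weight $2^{-i}$, and give $u_i$ and $u_i'$ weight $-2^{-i-1}$. Premium classes then have total weight $1$, class $P_m$ has weight $2^{-m}$, and all other classes have weight zero. Let $z$ be the final sales of $P_m$. The weighted sum of unsold units equals the number of refused premium customers minus $\zeta+2^{-m}(z-\bar k)$. All weights lie in $[-1,1]$, so
$$\text{waste}\ge|\zeta+2^{-m}(z-\bar k)|.\tag{19}$$

Consider the last $s=m4^m/1024$ units of time. Premium demand $Z$ in this period is Poisson with mean $v=ms$, where $\sqrt v=m2^m/32\ge2$. With probability at least $7/8$, class $P_m$ has at most $8s$ arrivals in the period. In that case $2^{-m}z$ can change by at most $\sqrt v/4$ during it.

If, in addition, the waste is below $\sqrt v/8$, then (19) confines $Z$ to an interval of length $\sqrt v/2$ that is determined at time $k-s$. No value of $Z$ has probability above $1/(2\sqrt v)$. The interval therefore has probability at most $1/4+1/(2\sqrt v)\le1/2$.

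Hence, with probability at least $1/4$, the hindsight waste is zero while the policy wastes at least $\sqrt v/8$. Since $\bar R\ge R$ on every path, (18) gives a gap of at least $\sqrt v/96=m2^m/3072$. Taking $\lfloor J/(4m+1)\rfloor$ copies completes the proof. □

The square matrix of standard classes in this example has an inverse entry $2^m$, with $L=3m+1$. So the estimate $\alpha\le\max\{1,\min\{L,J\}-1\}$ suggested for zero-one matrices in [13, §4.1] does not hold in general. The main theorem of [13] uses the exact value of $\alpha$ and does not rely on that estimate.

### 5.2. Networks with two-leg itineraries.

When $\alpha=1$, one might hope to remove the logarithm from Theorem 4.2. This is impossible even for a hotel with stays of one or two nights.

**Theorem 5.2.** *If $\min\{J,k\}$ is sufficiently large, there is an instance with $J$ classes and unit rates, in which each class uses one unit of one resource or of two consecutive resources, and on which every policy has gap at least $\gamma J\sqrt{\log\min\{J,k\}}$.*

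The proof is in the appendix.

To summarize, let $g_\ell(k)$ be the supremum of the optimal gap per class over all instances with unit rates and column sums at most $\ell$. For large $k$, Lemma 2.1 and Theorems 4.2, 5.1, and 5.2 give
$$\gamma\sqrt{\log k}\le g_2(k)\le K(\log k)^{5/2},$$
$$\gamma\sqrt{\frac k{\log k}}\le g_\ell(k)\le K\sqrt{\frac{k\log\log k}{\log k}}\qquad(\ell\ge3).$$
We have not determined the exponent of the logarithm in the first line, or whether the factor $\sqrt{\log\log k}$ is needed in the second.

## Appendix.

**Proof of Lemma 2.1.** The totally unimodular case follows from Cramer's rule. Suppose $\ell\le2$, and let $A_0$ be a nonsingular square submatrix. View its rows as vertices. Its columns are then edges, loops (a single entry $2$), or half-edges (a single entry $1$).

Nonsingularity forces each component to be either a tree with one half-edge, or a graph with exactly one cycle, of odd length. A loop counts as an odd cycle. To solve $A_0x=y$ for the unit vector $y$ at a vertex, assign alternating values $\pm1$ along the path from that vertex to the half-edge or cycle. Then assign $\pm1$ to the half-edge, or alternating values $\pm1/2$ around the cycle. Every entry of $A_0^{-1}$ thus has absolute value at most one. □

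**Proof of Theorem 5.2.** Let $m$ be the largest integer for which $p=128\cdot2^m$ satisfies $p\le\min\{J/2,\sqrt k\}$. There are resources $1,\dots,p$, each with one premium class. Standard class $l<p$ uses resources $l$ and $l+1$, and standard class $p$ uses only resource $p$.

Let $z_l$ be the sales of standard class $l$. Define $f_0=0$ and
$$f_l=(-1)^l(z_l-\bar k),\qquad\zeta_l=(-1)^l(\text{premium demand on resource }l-k).$$
Balancing each resource gives
$$\text{waste}\ge\sum_{l=1}^p|\zeta_l+f_l-f_{l-1}|.\tag{20}$$
Equality holds if as many premium customers as possible are served from the capacity left by the standard classes.

*The hindsight solution.* The choice $f_l^*=-\sum_{i\le l}\zeta_i$ makes every term in (20) zero. Truncate the corresponding sales of standard class $l$ to the interval $[0,N_l\wedge(\bar k+k/4)]$, where $N_l$ is its demand. These sales fit within the capacities. Truncation changes $f_l^*$ by at most
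$$(|f_l^*|-k/4)^++(3k/4-N_l)^+.$$
Since $E[(f_l^*)^4]\le4p^2k^2\le4k^3$, (F2) bounds the mean of this change by an absolute constant. The expected hindsight waste is therefore $O(p)$.

*An arbitrary policy.* For $i=1,\dots,m$, let $s_i=2^{m+1-i}$. Partition the resources into consecutive *level $i$ blocks* of length $128s_i$. These partitions are nested. For a level $i$ block $I$, set
$$S_I=\sum_{l\in I}(-1)^l\big(\text{premium arrivals on resource $l$ during }(k-s_i,\,k-s_i/2]\big).$$
The variables $S_I$ are independent and symmetric. Each has variance $v=64s_i^2$ and fourth moment $3v^2+v\le4v^2$. Hölder's inequality gives $E|S_I|\ge\sqrt v/2=4s_i$.

Let $\varepsilon_I$ be the sign of $S_I$, with ties broken by independent fair coins. For each resource $l$, the signs of the blocks containing it, taken in order of level, are the steps of a simple random walk. Stop this walk when it reaches $\pm M$, where $M=\lceil2\sqrt m\rceil$, and call its final value $y_l$. Then
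$$|y_l|\le M,\qquad y_l=\sum_{I\ni l}\chi_I\varepsilon_I,$$
where $\chi_I$ indicates that the walk has not stopped before block $I$. The indicator depends only on the larger blocks containing $I$. By Kolmogorov's inequality, $E[\chi_I]\ge1-m/M^2\ge3/4$.

Writing $I=\{a+1,\dots,b\}$, we obtain from (20)
$$M\cdot\text{waste}\ge\sum_ly_l(\zeta_l+f_l-f_{l-1})=\sum_I\chi_I\varepsilon_I\Big(\sum_{l\in I}\zeta_l+f_b-f_a\Big).\tag{21}$$

Fix a level $i$ block $I$. The sign $\varepsilon_I$ has mean zero and is jointly independent of $\chi_I$ and the arrivals outside its time window. Therefore
$$E\Big[\chi_I\varepsilon_I\sum_{l\in I}\zeta_l\Big]=E[\chi_I]\,E|S_I|\ge3s_i .$$
For the same reason, the part of $f_b-f_a$ determined by time $k-s_i$ contributes zero in expectation. The remainder is bounded in absolute value by the later arrivals of two classes, whose mean is $2s_i$.

Each level $i$ block thus contributes at least $s_i$ to the mean of (21). There are $p/(128s_i)$ such blocks, so
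$$E[\text{waste}]\ge\frac{mp}{128M}\ge\frac{p\sqrt m}{384}.$$
By (18), the gap is at least $\gamma p\sqrt m$ once $m$ is large. Take $\lfloor J/(2p)\rfloor$ copies, and note that $m\ge\gamma\log\min\{J,k\}$. □

## References

[1] Alon, N., V. H. Vu. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* **79** 133–160.

[2] Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9** 231–260.

[3] Besbes, O., Y. Kanoria, A. Kumar. 2022. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[4] Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, Oxford.

[5] Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66** 2993–3009.

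[6] Chen, L. H. Y., L. Goldstein, Q.-M. Shao. 2011. *Normal Approximation by Stein's Method*. Springer, Berlin.

[7] Cooper, W. L. 2002. Asymptotic behavior of an allocation policy for revenue management. *Oper. Res.* **50** 720–727.

[8] Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* **37** 313–345.

[9] Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

[10] Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

[11] Lück, W. 1994. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* **4** 455–481.

[12] Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19** 1574–1609.

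[13] Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* **33** 257–282.

[14] Rockafellar, R. T., R. J.-B. Wets. 1991. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* **16** 119–147.

[15] Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley, New York.

[16] Talluri, K., G. van Ryzin. 1998. An analysis of bid-price controls for network revenue management. *Management Sci.* **44** 1577–1593.

[17] Talluri, K., G. van Ryzin. 1999. A randomized linear programming method for computing network bid prices. *Transportation Sci.* **33** 207–216.

[18] Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* **67** 1368–1391.

[19] Zhang. 2026. Work on regret exponential in the number of resources, cited from the account in [10, §3.2].
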